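# The Limits of the Tiny-Tasks Granularity Trade-Off

Claude

*Autonomous unpublished manuscript*

### Tight bounds for static and adaptive partitions

**Abstract.** Dividing a job into more tasks evens out the work on a cluster, but every task pays an overhead. We determine the best possible trade-off, up to constant factors, over all choices of task sizes. A job consists of $lw$ iid light-tailed pieces of mean one, grouped into tasks that $l$ workers take from a single queue at overhead $h$ each. For every target between a constant multiple of $h+\ln l$ and $w/4$, we find how many tasks are needed to keep the mean idle time per worker below the target. We do this both for static partitions, fixed before the job starts, and for adaptive ones. Suppose that $h\ge1$ is fixed, the pieces have a bounded hazard rate, and $w$ is at least a constant multiple of $\ln l$. Then the least time lost to overhead and idling is $\Theta(\ln l+\ln w/\ln l)$ for static partitions and $\Theta(\ln l+\ln\ln w)$ for adaptive ones. So a static partition is within a constant factor of the adaptive optimum exactly when $\ln l=\Omega(\sqrt{\ln w})$. The key construction is a fixed list of $O(l)$ task sizes that shrinks any imbalance among the workers by a factor of about $l^{1/4}$ without observing it. We derive the consequences for stability and mean sojourn time under Poisson arrivals.

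## 1 Introduction

A job on a parallel system ends when its last worker does. The other workers wait less if the job is cut into many "tiny tasks" [3], but each task must be scheduled, transmitted and collected. Bora, Walker and Fidler [1], extending [2], measured this trade-off on Apache Spark. They proved performance bounds for iid exponential tasks without overhead, and added overhead by an approximation that predicts a good number of tasks per job.

The number of tasks is only one parameter of a partition, since tasks need not have the same size. This paper asks how small the combined cost of overhead and idling can be made by *any* partition, and whether the partition has to react to the progress of the job.

### 1.1 Systems, models, and partitions

We use the "direct refinement" view of [1], in which the workload does not depend on how the job is divided. There are $l\ge2$ workers. A job has $lw$ **pieces**, where $w$ is an integer. Their execution times are iid copies of $\xi>0$, where

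$$\mathsf E\xi=1,\qquad \sigma^2=\operatorname{Var}\xi>0,\qquad \mathsf E e^{\theta\xi}<\infty\ \text{ for some }\theta>0 .$$

Task $j$ consists of the next $m_j\ge1$ pieces. Its **service time** $Q_j$ is the sum of their execution times plus a constant **overhead** $h\ge0$. Initially all workers are free. Whenever a worker is free and pieces remain, it starts the next task.

In a **static partition** the list $m_1,\dots,m_k$ is fixed in advance, although tasks still go to whichever worker is free first. This is the task queue of [1]. In an **adaptive policy**, $m_j$ may be any function of what has been observed when task $j$ starts. Static partitions are a special case.

Let $L$ be the sum of all execution times, $\Delta$ the **job service time**, and $I$ the **idle time** in $[0,\Delta]$ averaged over the workers. Then

$$\Delta=L/l+hk/l+I .$$

The **ideal partition** has no overhead and gives each worker exactly $L/l$. With the **factor of tinyfication** $\kappa=\mathsf Ek/l$, the **loss** relative to the ideal is

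$$\Gamma=\mathsf E\Delta-w=h\kappa+\mathsf EI .$$

### 1.2 What unequal tasks can achieve

Theorem 1 gives the trade-off between $\kappa$ and $\mathsf EI$, and Theorem 2 gives the least loss. For fixed $h\ge1$, a bounded hazard rate, and $w$ at least a large constant times $\ln l$, the least losses are

$$\Gamma_{\rm st}\asymp \ln l+\frac{\ln w}{\ln l},\qquad \Gamma_{\rm ad}\asymp \ln l+\ln\ln w. \tag{1}$$

The static result is our main contribution. One expects synchronization to become more expensive as a cluster grows. Yet for a given load $w$ per worker, $\Gamma_{\rm st}$ *falls* from order $\ln w$ on two workers to order $\sqrt{\ln w}$ when $\ln l\asymp\sqrt{\ln w}$. From there on, adaptivity is worth only a constant factor. The reason is that, with many workers, the position reached in the task queue can be made to act as a clock.

## 2 Background

### 2.1 Notation

Write $\nu=\ln l$ and $W=w/\nu$. Unless stated otherwise, the positive constants $c,C$ and those implied by $O(\cdot)$ and $\asymp$ depend only on the law of $\xi$. Bars denote averages, and $\|\cdot\|_p$ is the $L^p$ norm.

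The **state** after $j$ tasks is the vector $x\in\mathbb R^l$ of times at which the workers complete their shares of those tasks. The next task adds its service time to a smallest coordinate. The **spread** is $\max x-\min x$, and a task increases it by at most its service time. In the final state, $I=\max x-\bar x$, which is at most the spread.

Let $S_m$ be a sum of $m$ copies of $\xi$. Given the execution times in tasks $1,\dots,j-1$, the start time and size of task $j$ are determined, and $Q_j-h$ is distributed as $S_{m_j}$.

We have $\|S_m-m\|_4\le C\sqrt m$. Bernstein's inequality and the Berry–Esseen theorem give, for a constant $A$,

$$\mathsf P[|S_m-m|\ge u]\le2e^{-u^2/(AM)}\qquad(m\le M,\ 0\le u\le M), \tag{2}$$

$$\mathsf P[t\le S_m\le t+u]\le Cu/\sqrt m\qquad(u\ge1,\ t\in\mathbb R). \tag{3}$$

Also, for $a=\sigma/7$ and some constant $m_0$,

$$\mathsf P[S_m-m>a\sqrt{m\nu}]\ge l^{-1/2}\qquad(\nu\ge3,\ m\ge m_0\nu). \tag{4}$$

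To see (4), cut the sum into $q=\lfloor\nu/3\rfloor\ge\nu/6$ blocks of at least $m/(2q)$ terms. By the central limit theorem, each block exceeds its mean by half a standard deviation with probability at least $1/4$. All of them do so with probability at least $4^{-q}\ge l^{-1/2}$, and the total excess is then more than $\sigma\sqrt{qm/8}\ge a\sqrt{m\nu}$.

Finally, a policy that issues fewer than $l/2$ tasks does so at time zero, and then $I\ge\Delta/2\ge L/(2l)$. So every policy satisfies

$$k\ge l/2\ \text{ always},\qquad\text{or}\qquad \mathsf EI\ge w/2. \tag{5}$$

### 2.2 State of the art in task granularity

The dispatch rule is Graham's list scheduling [4], and the choice of task sizes is studied as loop self-scheduling. Kruskal and Weiss [5] analyzed equal tasks, whose loss grows as a power of $w$. Guided self-scheduling [6] and factoring [7] use static lists of geometrically decreasing sizes. They need order $\ln w$ tasks per worker to reach bounded sizes, however large $l$ is. Hagerup [8] proposed an adaptive heuristic. See [11] for implementations and [12] for recent work on overhead and granularity.

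The closest earlier work is by Bast [9], [10]. She proved upper and lower bounds in a general model of uncertain processing times that includes iid pieces, as well as lower bounds for equal-size and decreasing-size heuristics. The doubly logarithmic dependence on $w$ for adaptive policies is hers. So is the idea of aiming all workers at a common finishing time, which we use in Lemma 2. For adaptive policies we add two-sided bounds that are uniform in $l$, $h$ and the idle-time target.

For static partitions, we know of no earlier construction that improves on the logarithmic number of tasks per worker, and no matching lower bound over all lists. Our construction borrows the idea of dither from quantization [13], and interleaving by rank from parallel sorting [14]. The counting argument in Lemma 3 is modeled on first-moment bounds for number partitioning [15].

## 3 The granularity trade-off

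For an idle-time target $d$, define

$$K_{\rm ad}(d)=1+\ln\frac{\ln(w/\nu)}{\ln(d/\nu)},\qquad K_{\rm st}(d)=K_{\rm ad}(d)+\frac{\ln(1+w/d^2)}{\nu}.$$

**Theorem 1 (Tasks versus idle time).** *There is a constant $C_0$ such that the following holds whenever $C_0(h+\nu)\le d\le w/4$.*

*(a) There are a static partition with $k\le ClK_{\rm st}(d)$ and an adaptive policy with $k\le ClK_{\rm ad}(d)$, both with $\|I\|_2\le d$.*

*(b) Every static partition with $\mathsf EI\le d$ has $\kappa\ge cK_{\rm st}(d)$. Every adaptive policy with $\mathsf EI\le d$ has $\kappa\ge cK_{\rm ad}(d)$.*

As a special case, fix $h$ and let $l$ and $d<w$ be fixed positive powers of $w$. A bounded number of tasks per worker then suffices, with all sizes chosen in advance.

We prove (a) in Section 4 and (b) in Section 5. Throughout, $C_0$ is taken sufficiently large, so that $d$, $d/\nu$ and $W$ are large.

## 4 Partitions with few tasks

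### 4.1 Synchronizing workers with a fixed list

A static list does not know when the workers become free. It knows only that they take their tasks in order of arrival. We first scatter the workers, so that the rank of a worker nearly determines its time. We then correct by rank.

**Lemma 1 (Synchronizing list).** *Let $\delta>0$, and let $g$ be an integer with $2\le g\le\max\{2,l^{1/4}\}$. There is a list of at most $16l$ numbers $c_j\in[3\delta/4,\,4g^2\delta]$ with the following property. From every state with spread at most $g\delta$, any tasks with $|Q_j-c_j|\le\delta/4$ lead to a state with spread at most $\delta$.*

The lemma is deterministic, and one list serves all initial states.

*Proof.* Scale time so that $\delta=1$, and put $b=g^2$. The list has three parts. If $l<16$, then $g=2$ and only the third part is used. Otherwise $l\ge b^2$.

*Dithering.* Shift time and number the workers so that $0=x_1\le\dots\le x_l\le g$. For $1\le i\le l$, set

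$$r_i=(i-1)\bmod b,\qquad c_i=2g+r_i .$$

Each of these tasks lasts longer than $g$, so task $i$ goes to worker $i$. That worker's new time is within $1/4$ of $2g+p_i$, where $p_i=x_i+r_i$.

Let $v_j=b(j+b)/l$. Put $u_j=v_j$ if $v_j\le b-g$, and $u_j=b+g$ otherwise. We claim that the order statistics of $p$ satisfy

$$p_{(j)}\le\bar x+u_j\qquad(1\le j\le l). \tag{6}$$

This is clear when $u_j=b+g$. Otherwise let $t=\bar x+v_j\le b$. For $r\in\{0,\dots,b-1\}$, the workers with $x_i\le t-r$ form an initial segment, say of length $N_r$. At least $N_r/b-1$ of them have $r_i=r$. Since $t-x_i\le b$, at least $t-x_i$ values of $r$ satisfy $r\le t-x_i$. Hence $\sum_rN_r\ge\sum_i(t-x_i)=lv_j$, and

$$\#\{i:p_i\le t\}\ge\frac1b\sum_rN_r-b\ge\frac{lv_j}{b}-b=j .$$

This proves (6).

The bound (6) is nearly tight on average. At most $l/g+b+1$ indices have $v_j>b-g$, and each of them has $u_j-v_j<2g$. Using $l\ge g^4$ and $g\ge2$,

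$$\bar u\le\frac{b(l+1)}{2l}+\frac{b^2}{l}+2g\Big(\frac1g+\frac{b+1}{l}\Big)\le\frac b2+\frac98+\frac{13}4 .$$

Also $\bar r\ge\frac{b-1}2(1-b/l)\ge b/2-1$. Thus $\bar u-\bar r\le6$.

*Aligning.* Set $c_{l+j}=4b-u_j$ for $1\le j\le l$. The current spread is less than $b+g$, and each new task lasts at least $3b-g-1/4>b+g$. So task $l+j$ goes to the worker of rank $j$. By (6), the new state has

$$\text{maximum}\le\bar x+2g+4b+\tfrac12,\qquad \text{mean}\ge\bar x+2g+\bar r+4b-\bar u-\tfrac12 .$$

The unknown $\bar x$ cancels, and the maximum exceeds the mean by at most $7$. This is also true of the initial state when $l<16$.

*Filling.* Append $14l$ entries equal to $3/4$. These tasks last between $1/2$ and $1$, so they raise the mean to at least the previous maximum. If the final maximum belongs to a worker that took none of them, it is at most the final mean, and the spread is zero. Otherwise that worker started its last task when its coordinate was the smallest. The smallest coordinate never decreases, so the spread is at most $1$. ∎

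### 4.2 Phases

**Definition 1 (Phase).** Let $g\ge2$ be an integer and $\delta\ge8(h+1)$. A **$(g,\delta)$-phase** is a rule for issuing consecutive tasks such that:

1. The number of tasks, at most $16l$, and their total number of pieces are fixed in advance.
2. Every task has $h+m_j\le4g^2\delta$.
3. If the spread is at most $g\delta$ before the phase, and $|Q_j-h-m_j|\le\delta/8$ for all its tasks, then the spread is at most $\delta$ afterwards.

**Lemma 2 (Existence of phases).** *A static $(g,\delta)$-phase exists if $g\le\max\{2,l^{1/4}\}$. An adaptive one exists for every $g\ge2$.*

*Proof.* In the static case take $m_j=\lfloor c_j-h\rfloor\ge1$ in Lemma 1. The rounding error is at most $1\le\delta/8$.

In the adaptive case let the first task start at $t_0$. Each of the first $l$ tasks, if it starts at time $t$, receives $\lfloor3g\delta-\min\{t-t_0,g\delta\}-h\rfloor$ pieces. The next $l$ tasks have sizes that differ by at most one and bring the total to $l\lfloor4g\delta\rfloor$. These sizes lie in $[g\delta-2,\,2g\delta+h+2]$, so properties 1 and 2 hold.

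Under the hypothesis of property 3, the first $l$ tasks go to distinct workers and end within $\delta/4$ of $t_0+3g\delta$. The next $l$ also go to distinct workers. The spread is then at most $\delta/2+1+\delta/4\le\delta$. ∎

### 4.3 Proof of Theorem 1(a)

Put

$$P=l(1+w/d^2),\qquad s=B\sqrt{w\ln P},$$

where $B$ is a large constant chosen before $C_0$. Since $w/d^2\le W$ and $W$ is large, we have

$$s\le BdP,\qquad s\le\nu W^{0.6}. \tag{7}$$

Let $G=l$ in the static case and $G=P$ in the adaptive case. Starting from $\delta_0=d/2$, define

$$y_r=\delta_r/\nu,\qquad g_r=\max\{2,\lfloor\min\{G,y_r\}^{1/4}\rfloor\},\qquad\delta_{r+1}=g_r\delta_r .$$

Let $R$ be the least index with $\delta_R\ge s$. Note that $g_r$ is nondecreasing, $g_r^4\le y_r$, and $g_r\ge\min\{G,y_r\}^{1/8}$.

The job begins with an opening round of $l$ tasks. It continues with phases $R-1,\dots,0$, where phase $r$ is a $(g_r,\delta_r)$-phase. The opening tasks have sizes differing by at most one, and contain all pieces not reserved for the phases.

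*Feasibility.* Let $\Sigma_r$ be the total service time of phases $r,\dots,0$, with $\Sigma_{-1}=0$. Since $\delta_r$ at least doubles at each step,

$$\mathsf E\Sigma_r\le128\,lg_r^2\delta_r\le128\,l\nu y_r^{3/2}. \tag{8}$$

For $r<R$, this is at most $128\,l\nu W^{0.9}\le lw/2$ by (7). So the opening round is well defined, and its tasks have at most $w$ pieces. Minkowski's inequality gives $\|\Sigma_r\|_4\le C\,\mathsf E\Sigma_r$.

*Number of tasks.* If $y_r\le G$, then $y_{r+1}\ge y_r^{9/8}$. Since $y_r\le W$ for $r<R$, there are $O(K_{\rm ad})$ such phases. Every other phase has $g_r\ge G^{1/8}$. Since $s/\delta_0\le2BP$, there are $O(\ln P/\ln G)$ of those. So $R=O(K_{\rm st})$ in the static case and $R=O(K_{\rm ad})$ in the adaptive case. Finally, $k\le l+16lR$.

*Idle time.* Call a task *deviant* if $|Q_j-h-m_j|$ exceeds $s/4$ in the opening round, or $\delta_r/8$ in phase $r$. If no task is deviant, the spread after the opening round is at most $1+s/2\le\delta_R$. The phases then give $I\le d/2$.

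Let $\mathcal B_r$ be the event that the first deviant task lies in phase $r$. By (2) with $M=4g_r^2\delta_r$,

$$\mathsf P[\mathcal B_r]\le32l\cdot l^{-\sqrt{y_r}/(256A)} .$$

On this event $I\le\delta_{r+1}+\Sigma_r$. By (8) and Hölder's inequality,

$$\|I\mathbf 1_{\mathcal B_r}\|_2\le Cl\nu y_r^{3/2}\,\mathsf P[\mathcal B_r]^{1/4}\le1/y_r .$$

The last step holds for all $l\ge2$ because $y_r\ge C_0/2$. These terms sum to at most $2/y_0\le d/4$.

Let $\mathcal B_*$ be the event that an opening task is deviant. By (2), $\mathsf P[\mathcal B_*]\le2lP^{-B^2/(16A)}$. In all cases

$$I\le1+2\sum_{j\le l}|Q_j-h-m_j|+\Sigma_{R-1}.$$

We have $l\sqrt w\le dP$ and $g_r^2\le2P$. So by (7) and (8), $\|I\|_4\le CBdP^3$. As $P\ge l\ge2$, a large enough $B$ gives $\|I\mathbf 1_{\mathcal B_*}\|_2\le d/4$. Adding the three contributions yields $\|I\|_2\le d$. ∎

## 5 Lower bounds on the number of tasks

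Assume the hypotheses of Theorem 1 and $\mathsf EI\le d$. By (5), $\kappa\ge1/2$. Part (b) therefore follows from the next two lemmas, since a term that is bounded by a constant is already covered. We use that $\mathsf P[L<lw/2]\le4\sigma^2/(lw)\le0.1$.

### 5.1 Static partitions

**Lemma 3 (Counting bound).** *If $w/d^2$ exceeds a sufficiently large constant, every static partition with $\mathsf EI\le d$ has $\kappa\ge c\ln(w/d^2)/\nu$. This holds even if tasks are assigned to workers with advance knowledge of all service times.*

*Proof.* If $16h\kappa>w$, then $\kappa>w/(16d)$ and we are done. So assume $16h\kappa\le w$.

Fix one of the $l^k$ assignments of tasks to workers, and fix a worker $i_0$. Let $F_i$ be the total service time assigned to worker $i$. The $F_i$ are independent. Consider the event

$$F_{i_0}=\max_iF_i\ge w/2,\qquad\sum_i(F_{i_0}-F_i)\le2ld .$$

Given $F_{i_0}=t\ge w/2$, its probability is at most $e^{2l}\prod_{i\ne i_0}\phi_i$, where

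$$\phi_i=\mathsf E\big[e^{-(t-F_i)/d}\,\mathbf 1_{\{F_i\le t\}}\big]\le1 .$$

Fewer than $4hk/w\le l/4$ workers have total overhead above $w/4$. So at least $3l/4-1\ge l/4$ workers other than $i_0$ have total overhead at most $w/4$. Take one of them, and suppose it holds $m$ pieces.

If $m\le w/16$, Chebyshev's inequality gives

$$\phi_i\le e^{-w/(8d)}+\mathsf P[S_m>w/8]\le Cd/w .$$

If $m>w/16$, apply (3) to the intervals $t-F_i\in[qd,(q+1)d]$ for $q=0,1,\dots$. Summing with weights $e^{-q}$ gives $\phi_i\le Cd/\sqrt w$. In both cases $\phi_i\le Cd/\sqrt w<1$.

With probability at least $0.4$ we have $I\le2d$ and $L\ge lw/2$. The event then occurs for some assignment and some $i_0$. The union bound gives

$$0.4\le l^{k+1}e^{2l}\,(Cd/\sqrt w)^{l/4}.$$

Hence $k\nu\ge\frac l8\ln(w/d^2)-Cl$, which proves the lemma. ∎

### 5.2 All policies

**Lemma 4 (Tasks on every scale).** *If $J=K_{\rm ad}(d)-1$ exceeds a sufficiently large constant, every adaptive policy with $\mathsf EI\le d$ has $\kappa\ge J/32$.*

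*Proof.* We may assume $\kappa\le J$. Note that $J\le\ln\ln W$, so $W$ is as large as we wish. Define

$$z_r=\big((d/\nu)\ln^{10}W\big)^{4^r},$$

and let $R$ be the largest index with $z_R\le W$. Since $\ln z_0\le2\max\{\ln(d/\nu),10\ln\ln W\}$, we have $\ln(\ln W/\ln z_0)\ge J/2$. Thus $R\ge J/4$.

Fix $z=z_r$ with $r<R$. Call a task *small* if $m_j\le\nu z$, *large* if $m_j>\nu z^4$, and *medium* otherwise. We show that with probability at least $1/2$ there are at least $l/4$ medium tasks. The medium ranges for different $r$ are disjoint, so this gives $\kappa\ge R/8\ge J/32$.

The total time spent idle or on small tasks has mean at most $ld+Jl(h+\nu z)\le3Jl\nu z$. Also $\mathsf E\Delta\le w+hJ+d\le3w$. So with probability at least $0.6$, that total is at most $30Jl\nu z$, and

$$k\le N:=\lfloor10Jl\rfloor,\qquad w/2\le\Delta\le30w .$$

Put $\omega=120J\nu z<w/2$. On this event, more than $3l/4$ workers spend at most $\omega$ idle or on small tasks. Each of them finishes a medium or large task in $[\Delta-\omega,\Delta]$. If fewer than $l/4$ tasks are medium, the following event therefore occurs:

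$$\mathcal E:\quad k\le N,\quad\Delta\le30w,\quad\text{more than }l/2\text{ large tasks end in }[\Delta-\omega,\Delta].$$

It remains to show that $\mathsf P[\mathcal E]\le0.1$.

*Case $l<\ln^3W$.* On $\mathcal E$, two large tasks $j<j'\le N$ end within $\omega$ of each other. Condition on the tasks before $j'$ and apply (3). Summing over pairs gives

$$\mathsf P[\mathcal E]\le\frac{CN^2\omega}{\sqrt{\nu z^4}}\le\frac{CJ^3l^2\sqrt\nu}{\ln^{10}W}\le0.1 .$$

*Case $l\ge\ln^3W$.* On $\mathcal E$, round $\Delta$ up to a multiple $t$ of $\omega$. There are at most $W$ possible values of $t$. More than $l/2$ large tasks end in $[t-2\omega,t]$, and no task ends after $t$.

Fix $t$. Call a large task *risky* if, given the preceding tasks, it ends after $t$ with probability at least $l^{-1/2}$. The probability that there are at least $l/4$ risky tasks and all of them end by $t$ is at most $(1-l^{-1/2})^{l/4}\le e^{-\sqrt l/4}$.

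Now take a large task with $m$ pieces that is not risky. By (4), its conditional mean finishing time is less than $t-a\sqrt{m\nu}$. Moreover $a\sqrt{m\nu}\ge a\nu z^2\ge4\omega$. By (2), it ends in $[t-2\omega,t]$ with conditional probability at most $p=2l^{-a^2/(4A)}$. The probability that $q=\lceil l/4\rceil$ of the first $N$ tasks are of this kind and end in that interval is at most

$$\binom Nqp^q\le(40eJp)^q\le e^{-l/4}.$$

Here we used that $J\le\nu/3$ and $l$ is large. Altogether, $\mathsf P[\mathcal E]\le2We^{-\sqrt l/4}\le0.1$. ∎

## 6 Incorporating overhead into the objective

### 6.1 The least loss

We now also assume that $\xi$ has a **bounded hazard rate**: for some $\beta$,

$$\mathsf P[\xi>t+u]\ge e^{-\beta u}\,\mathsf P[\xi>t]\qquad(t,u\ge0).$$

This covers the exponential pieces of [1], and all phase-type laws without an atom at zero. Let $\Gamma_{\rm st}$ and $\Gamma_{\rm ad}$ be the infima of the loss over static partitions and over adaptive policies.

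**Theorem 2 (Least loss).** *If $\xi$ has a bounded hazard rate, $h\ge1$, and $w\ge4C_0(h+\nu)$, then*

$$\Gamma_{\rm ad}\asymp\nu+h\Big(1+\ln\frac{\ln(w/\nu)}{\ln(2+h/\nu)}\Big),\qquad\Gamma_{\rm st}\asymp\Gamma_{\rm ad}+\frac{h\ln(1+w/h^2)}{\nu}.$$

For fixed $h$ this is (1), with constants that depend on $h$, because $\ln\ln w=O(\nu+\ln w/\nu)$. In that case $\Gamma_{\rm st}/\Gamma_{\rm ad}$ is bounded exactly when $\nu=\Omega(\sqrt{\ln w})$.

*Proof.* Let $d_0=C_0(h+\nu)$, and let $K$ be $K_{\rm ad}$ or $K_{\rm st}$ according to the class. We have $\ln(d_0/\nu)\asymp\ln(2+h/\nu)$ and $\ln(d_0/h)=O(\nu)$. So both claims say that the least loss is of order $d_0+hK(d_0)$. The upper bound is Theorem 1(a) with $d=d_0$.

For the lower bound, take any policy in the class. We first show that $\Gamma\ge cd_0$. By (5) we may assume $k\ge l/2$, so that $\Gamma\ge h/2$.

Let $\tau$ be the first time at which all tasks have started and exactly $q=\lfloor l/2\rfloor$ workers are busy. It exists almost surely, since $\xi$ has no atoms. Each busy worker still has to complete a piece. Given the past, the remaining execution times of these pieces are independent, and each stochastically dominates an exponential variable of rate $\beta$. At least half the workers are idle after $\tau$, so

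$$\mathsf EI\ge\tfrac12\mathsf E[\Delta-\tau]\ge\frac1{2\beta}\sum_{i=1}^q\frac1i\ge\frac{\nu}{4\beta}.$$

Thus $\Gamma\ge cd_0$.

Now put $d=\min\{\max\{\Gamma,d_0\},w/4\}$, so that $d_0\le d\le C\Gamma$. If $d=w/4$, then $K(d)\le C$. Otherwise $\mathsf EI\le d$, and Theorem 1(b) gives $\Gamma\ge h\kappa\ge chK(d)$. In both cases $hK(d)\le C\Gamma$. The definition of $K$ gives $K(d_0)\le K(d)+C\ln(d/d_0)$, and $h\ln(d/d_0)\le d$. Hence $hK(d_0)\le C\Gamma$. ∎

The overhead model of [1] also has a pre-departure term $k\,c^{pd}_{task}$. Including it raises the coefficient of $\kappa$ in the loss to $h'=h+l\,c^{pd}_{task}$. The proof above then applies with $h'$ in place of $h$.

### 6.2 Split-merge and fork-join systems

Let iid jobs arrive in a Poisson process of rate $\lambda$, with utilization $\varrho=\lambda w$. Every job uses the same policy. In the **split-merge** system, a job starts only when its predecessor has departed. In the **single-queue fork-join** system, a free worker may start the next job at once. As in [1], jobs depart in order.

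**Corollary 1 (Stability and sojourn time).** *Assume the hypotheses of Theorem 2, and let $\Gamma^*$ be $\Gamma_{\rm st}$ or $\Gamma_{\rm ad}$ according to the class of policies.*

*(a) The supremum of the stable utilizations of the split-merge system is $w/(w+\Gamma^*)$.*

*(b) Fix $\varrho\in(0,1)$, and suppose that $\Gamma^*/w$ is sufficiently small in terms of $\varrho$ and the law of $\xi$. Then the least steady-state mean sojourn time exceeds that of the ideal partition by $\Theta(\Gamma^*)$, with constants that also depend on $\varrho$. This holds for split-merge with either class, and for single-queue fork-join with static partitions.*

*Proof.* The split-merge system is an M|G|1 queue with service time $\Delta$, which gives (a). By the Pollaczek–Khinchine formula, its mean sojourn time is

$$\mathsf E\Delta+\frac{\lambda\,\mathsf E\Delta^2}{2(1-\lambda\,\mathsf E\Delta)} .$$

The ideal system obeys the same formula with $L/l$ in place of $\Delta$. Since $\Delta\ge L/l$, the difference is at least $\Gamma$. The policy of Theorem 1(a) with $d=d_0$ has $\|\Delta-L/l\|_2\le C\Gamma^*$. For this policy $\mathsf E\Delta^2-\mathsf E(L/l)^2\le Cw\Gamma^*$, so the difference is at most a constant, depending on $\varrho$, times $\Gamma^*$.

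For a static partition, the sorted state after a task is a nondecreasing function of the sorted state before it. So departures in the fork-join system are no later than in the split-merge system, which gives the upper bound.

Conversely, let $A(n)$, $D(n)$ and $L(n)$ be the arrival time, departure time and workload of job $n$. Because departures are in order,

$$D(n)\ge\max_{m\le n}\Big\{A(m)+\sum_{i=m}^nL(i)/l\Big\},$$

and the right side is the departure time in the ideal system. By monotonicity we also have $D(n)\ge A(n)+\Delta(n)$, where $\Delta(n)$ is the service time of the job on an empty cluster. So a job that would find the ideal system empty is delayed by at least $\Delta(n)-L(n)/l$ relative to that system. This happens with probability $1-\varrho$, independently of the job's own pieces. The mean excess is therefore at least $(1-\varrho)\Gamma$. ∎

## 7 Conclusions

For iid light-tailed pieces and constant overhead, we have determined the order of the trade-off between task count and idle time, over all static partitions and over all adaptive policies. The price of fixing the partition in advance is an extra $\ln(1+w/d^2)/\ln l$ tasks per worker, up to constant factors. A list of task sizes can synchronize workers that it never observes. By Lemma 3, even a dispatcher that knows every service time cannot remove this extra term.

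These are results about orders of growth. Our constants are large, and we make no claim about the speed of the constructed lists on a real cluster. The leading constant of the term $\ln w/\ln l$ remains open, as do the cases of heavy-tailed pieces and of an unknown mean execution time.
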